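# The Price of an Unspecified Baseline in High-Dimensional Inference for Personalized Treatment Decision

Claude

*Autonomous unpublished manuscript*

**Abstract.** De-sparsified A-learning gives root-$n$ confidence intervals for treatment–covariate interactions in a randomized trial, even when the baseline function is misspecified. The theory of Jeng, Lu and Peng assumes a bounded number of nonzero entries in each row of the precision matrix. We determine what happens when this number, $d$, grows. Suppose that the $p$ covariates are bounded, their second-moment matrix has smallest eigenvalue bounded below, the error has bounded conditional variance, and at most $s$ interactions are nonzero. Let the working baseline have $L_q$ error at most $\tau\le1$, where $2\le q<\infty$. If $p$ exceeds a constant multiple of $n$ and $2\le s\le\min(\sqrt n/\log p,\ p^{1/2-\vartheta})$ for a fixed $\vartheta>0$, the minimax error for one interaction coefficient is of order

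$$n^{-1/2}\Big[1+\min\big\{\tau d^{1/q},\ (\tau^qs^2\log p)^{1/(q+2)}\big\}\Big].$$

For fixed $\tau>0$, root-$n$ inference over this class is therefore possible if and only if $d$ is bounded, even when $s=2$. The lower bound holds with a known covariate distribution, Gaussian errors and a linear baseline. A trimmed de-sparsified estimator gives confidence intervals of optimal order without knowledge of $q$, $\tau$ or $d$.

**MSC 2020 subject classifications:** Primary 62C20, 62J07; secondary 62F35, 62P10.

**Keywords and phrases:** A-learning, Large p Small n, Minimax Lower Bound, Model Misspecification.

## 1. Introduction

Choosing a treatment for an individual patient requires knowing which covariates modify its effect. A-learning estimates the treatment–covariate interactions directly and uses the propensity score to guard against a wrong baseline model [15, 18]. Jeng, Lu and Peng [13] combined it with the de-sparsified Lasso [19, 22] to obtain root-$n$ confidence intervals when $p>n$. They require bounded covariates, a baseline error with bounded second moment, and $s=o(\sqrt n/\log p)$ nonzero interactions. Their Condition 7(b) also requires the row sparsity $d$ of the precision matrix to be bounded.

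Results for linear models suggest that the last condition is only a convenience. For sub-Gaussian designs with independent errors, [12] needs no sparsity of the precision matrix. The minimax rates for Gaussian designs are $n^{-1/2}+s\log p/n$ [7] and, for dense coefficients, $n^{-1/2}+d\log p/n$ [4]. Neither shows an obstacle when $s$ and $d$ grow slowly.

Results for misspecified or heteroskedastic models allow $d$ to grow, but they add tail conditions. The nodewise residual is assumed bounded in [6]. Its product with the error has a bounded moment of order above two in [16]. Bounded conditional variance and moment equivalence are assumed in [21]. To our knowledge, the best attainable rate without such additions was not known.

This paper finds that rate. We observe $n$ independent copies of $(X,A,Y)$ with

$$Y=\mu(X)+A(\beta_0^T\tilde X)+\epsilon, \tag{1}$$

where $X\in\mathbb R^p$, $\tilde X=(1,X^T)^T$, $A\in\{0,1\}$ is randomized, and $\mu$ is unspecified. Under the conditions of Section 2.1, with a baseline error of unit second moment as in [13], the minimax error for one coefficient is of order

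$$\sqrt{\min\{d,\ s\sqrt{\log p}\}\,/\,n}.$$

Thus no method retains the root-$n$ rate if $d\to\infty$, however slowly. No finite number of moments of the baseline error repairs this. The reason is that the information on a coefficient can lie in a rare subgroup of patients, and the baseline error can be concentrated on the same subgroup.

Several tools are borrowed. Randomizing a nuisance function so that it acts as noise goes back at least to [17]. Li and Neykov [14] concentrate the noise variance on a small set to show that an unconditional moment bound can change a nonparametric regression rate. Our sparse mixture follows [3, 7]. Our estimator uses balancing weights [2, 12], trimming [10] and a bias-aware interval [1]. The contributions here are the rate, the covariate distribution that forces it, and a trimming rule that attains it adaptively.

## 2. Method and Theory

### 2.1. The A-learning framework and the minimax error

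Let $A$ be independent of $X$ with known $\pi=P(A=1)\in(0,1)$, and put $v=\pi(1-\pi)$. Write $\mu_\pi=\mu+\pi\beta_0^T\tilde X$. Let $\mu_\pi^*$ be a given working baseline, with error $f=\mu_\pi-\mu_\pi^*$. Subtracting $\mu_\pi^*(X)$ from $Y$, we may assume that $\mu^*_\pi=0$, so that

$$Y=f(X)+(A-\pi)\beta_0^T\tilde X+\epsilon .$$

The coordinates of $\tilde X$ are indexed by $0,\dots,p$, and the target is $\beta_{0,1}$. Let $\Sigma=E\tilde X\tilde X^T$ and $\Theta=\Sigma^{-1}$. The covariance matrix of $(A-\pi)\tilde X$ is then $v\Sigma$. Fix constants $K\ge7$, $0<\kappa\le1/14$ and $q\in[2,\infty)$. For $\tau\in[0,1]$ and $d\ge1$, let $\mathcal P(q,\tau,d)$ be the class of laws satisfying the following conditions.

*Condition 1:* $E(\epsilon\mid X,A)=0$ and $E(\epsilon^2\mid X,A)\le1$.

*Condition 2:* $E|f(X)|^q\le\tau^q$.

*Condition 3:* $\|X\|_\infty\le K$.

*Condition 4:* The smallest eigenvalue of $\Sigma$ is at least $\kappa$.

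*Condition 5:* $\|\beta_0\|_0\le s$.

*Condition 6:* Each row of $\Theta$ has at most $d$ nonzero off-diagonal entries.

The setting of [13] corresponds to $q=2$ with $\tau$ and $d$ constant. Their bound on the entries of $\Theta$ follows from Condition 4. Taking $d=p$ removes Condition 6.

The quantities $p,s,d,\tau$ may depend on $n$. Throughout, we assume

$$p\ge C_0n,\qquad 2\le s\le\min\{\sqrt n/\log p,\ p^{1/2-\vartheta}\}, \tag{2}$$

where $C_0$ is an absolute constant and $\vartheta\in(0,1/2)$ is fixed. For fixed $\alpha\in(0,1/3)$, the minimax error is

$$\rho_n=\inf\Big\{x:\ \text{some estimator }\tilde b\text{ has }\sup_{\mathcal P(q,\tau,d)}P(|\tilde b-\beta_{0,1}|>x)\le\alpha\Big\}.$$

Define

$$\psi_\ell=\min\{\tau d^{1/q},\ (\tau^q\ell^2)^{1/(q+2)}\},\qquad \psi=\psi_{s\sqrt{\log p}} .$$

We will show that $\rho_n\asymp(1+\psi)/\sqrt n$.

### 2.2. Lower bound with misspecified baseline function

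Let $1\le\ell\le s\sqrt{\log p}$ and suppose that $\psi_\ell\ge3$. We take $\ell=s\sqrt{\log p}$ everywhere except in Proposition 2.7. Put

$$r^*=(\psi_\ell/\tau)^q=\min\{d,(\ell/\tau)^{2q/(q+2)}\},\qquad r=\lfloor r^*/7\rfloor .$$

Then $r^*\ge\psi_\ell^2\ge9$, $\psi_\ell\sqrt{r^*}\le\ell$ and $r\ge r^*/14$. Hence

$$7r\le d,\qquad \frac{\psi_\ell^2}{14}\le r\le\ell^2\le\frac n{\log p},\qquad \tau r^{1/q}\ge\frac{\psi_\ell}4,\qquad \frac{\ell}{\sqrt r}\ge\psi_\ell . \tag{3}$$

We arrange the covariates in groups of size $r$, and one patient in $r$ will be *rare*. The groups must share a common factor while the precision matrix stays sparse and the covariates stay bounded. A random wave on a three-dimensional torus achieves this.

Let $\mathbb T=(\mathbb Z/N\mathbb Z)^3$ have origin $o$ and nearest-neighbor Laplacian $\mathcal L$, and put $Q=\mathcal L+e_oe_o^T$. Section A.1 constructs, for every $N\ge1$, a random vector $\phi$ with

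$$\phi\in[-4,4]^{\mathbb T},\qquad E\phi=0,\qquad E\phi\phi^T=Q^{-1}. \tag{4}$$

Let $R\sim\text{Bernoulli}(1/r)$ indicate a rare patient. Let $X^1,\xi_{g,k},\xi'_{h,k},\zeta_h$ be symmetric random signs. Take all of these variables and $\phi$ to be independent. For $g\in\mathbb T$, $h\le m$ and $k\le r$, define

$$X^{g,k}=r^{-1/2}X^1+R\phi_g+\xi_{g,k}-\bar\xi_g,\qquad U^{h,k}=R\zeta_h+\xi'_{h,k}-\bar\xi'_h, \tag{5}$$

where a bar denotes the average over $k$. Here $m=\lceil C_1n/r\rceil$, with $C_1$ an absolute constant chosen in Section A.3.

The vector $X$ consists of $X^1$, the variables in (5), and further independent signs. This fits in dimension $p$ if $rN^3\le p/2$ and $C_0=2C_1+4$.

**Lemma 2.1.** *This covariate distribution satisfies Conditions 3, 4 and 6. If $N=1$, all eigenvalues of $\Sigma$ lie in $[1/3,3]$.*

Let $M=rN^3$, $J=\mathbf 1\mathbf 1^T/r\in\mathbb R^{r\times r}$ and $P=I\otimes(I-J)$. For $\theta\in\mathbb R^M$, let $\beta(\theta)$ assign $\theta_{g,k}$ to $X^{g,k}$, assign $-r^{-1/2}\mathbf 1^T\theta$ to $X^1$, and vanish elsewhere. The contribution of $X^1$ cancels, leaving

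$$\beta(\theta)^T\tilde X=R\sum_{g,k}\theta_{g,k}\phi_g+\xi^TP\theta . \tag{6}$$

We use the baseline

$$f_\gamma(X)=\nu\sum_{h\le m}\gamma_h\bar U^h=\nu R\,\gamma^T\zeta,\qquad \nu=\frac{\tau r^{1/q}}{2\sqrt q}. \tag{7}$$

It is linear in $X$ and vanishes for ordinary patients. By Khintchine's inequality, its $L_q$ norm is at most $\nu r^{-1/q}\sqrt q\,\|\gamma\|_2$. So Condition 2 holds when $\|\gamma\|_2\le2$.

Draw $\beta_0$ from a prior $\Pi$ and, independently, $\gamma\sim N(0,I/m)$. Take independent $N(0,1)$ errors. Let $\mathbb P_\Pi$ be the resulting joint law of the data and of all latent variables in (5). Define $\mathbb P^\circ_\Pi$ in the same way, but omit the interaction term from the outcomes of rare patients. Put $\delta=c\,\psi_\ell/\sqrt n$ for a constant $c>0$. We first show that the baseline hides the interactions of rare patients.

**Lemma 2.2.** *If $E\{(\beta_0^T\tilde X)^2\mid R=1\}\le36r\delta^2$, where the expectation includes $\beta_0\sim\Pi$, then*

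$$\mathrm{TV}(\mathbb P_\Pi,\mathbb P_\Pi^\circ)\le48c\sqrt q+o(1).$$

Next, we show that ordinary patients cannot detect a sparse perturbation. Take $\ell=s\sqrt{\log p}$ and $N=\lfloor(p/2r)^{1/3}\rfloor$, so that $M\ge p/16$. Let $\Pi_0$ be the point mass at zero. Let $\Pi_1$ be the law of $\beta(a\mathbf 1_S)$, where $S$ is a uniformly chosen set of $s-1$ of the $M$ coordinates and $a=\delta\sqrt r/(s-1)$. Under $\Pi_1$ we have $\|\beta_0\|_0=s$ and $\beta_{0,1}=-\delta$.

**Lemma 2.3.** *If $4c^2\le\vartheta$, then $\chi^2(\mathbb P^\circ_{\Pi_1},\mathbb P^\circ_{\Pi_0})\le\exp(64c^4)-1+o(1)$.*

Together, the three lemmas give the lower bound.

**Theorem 2.4.** *Assume (2). There is $c'=c'(\alpha,q,\vartheta)>0$ such that the following hold for all large $n$, with $\delta_n=c'(1+\psi)/\sqrt n$.*

*(a) Every estimator $\tilde b$ satisfies $P(|\tilde b-\beta_{0,1}|\ge\delta_n/2)\ge(1-\alpha)/2$ under some law in $\mathcal P(q,\tau,d)$.*

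*(b) Every interval with coverage at least $1-\alpha$ over the class has length at least $\delta_n$, with probability at least $1-3\alpha$, under some law in the class with $\beta_0=0$.*

*(c) Every level-$\alpha$ test of $\beta_{0,1}=0$ has power at most $2\alpha$ at some law in the class with $|\beta_{0,1}|\ge\delta_n$.*

*All three statements remain true on a subclass with one known covariate distribution, independent $N(0,1)$ errors and linear $f$.*

### 2.3. Interval estimation by trimming

Let $W_i=(A_i-\pi)\tilde X_i$ and $\lambda=B\sqrt{\log p/n}$, for a constant $B$. Start from the Lasso

$$\hat\beta\in\operatorname{argmin}_\beta\Big\{n^{-1}\sum_i(Y_i-W_i^T\beta)^2+2\lambda\|\beta\|_1\Big\},$$

with residuals $\hat\epsilon_i=Y_i-W_i^T\hat\beta$. Let $\hat w\in\mathbb R^n$ minimize $\|w\|_\infty$ subject to

$$n^{-1}\sum_iw_i^2\le B,\qquad \Big\|n^{-1}\sum_iw_i\tilde X_i-e_1\Big\|_\infty\le\lambda . \tag{8}$$

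Set $\hat w=0$ if this convex program is infeasible. Relabel the patients so that $|\hat w_1|\le\dots\le|\hat w_n|$. All ties are broken without using treatments or outcomes.

Dropping patients with large weights reduces variance and adds bias. We measure the two effects by

$$\hat L_k=\Big(n^{-1}\sum_{i\le k}\hat w_i^2\hat\epsilon_i^2\Big)^{1/2}+T_k,\qquad T_k=s\sqrt{\log p}\;n^{-1}\sum_{i>k}|\hat w_i| .$$

Let $\hat k$ minimize $\hat L_k$ over $0\le k\le n$. The estimator and interval are

$$\hat b=\hat\beta_1+\frac1{nv}\sum_{i\le\hat k}\hat w_i(A_i-\pi)\hat\epsilon_i,\qquad \mathrm{CI}=\hat b\pm\frac{B'(1+\hat L_{\hat k})}{\sqrt n}. \tag{9}$$

**Theorem 2.5.** *Assume (2). There are constants $B,B',C$, depending only on $\alpha,\pi,K,\kappa$, with the following property for all large $n$. For every $q\in[2,\infty)$, $\tau\in[0,1]$, $d\ge1$ and every law in $\mathcal P(q,\tau,d)$, with probability at least $1-\alpha$, the interval (9) contains $\beta_{0,1}$ and has length at most $C(1+\psi)/\sqrt n$.*

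The procedure does not use $q$, $\tau$ or $d$. It is therefore valid over the largest class $\mathcal P(2,1,p)$ and shrinks to the optimal order on every smaller one. The next corollary follows directly from Theorems 2.4 and 2.5.

**Corollary 2.6.** *Assume (2). Then $\rho_n\asymp(1+\psi)/\sqrt n$. In particular, $\rho_n=O(n^{-1/2})$ if and only if*

$$\tau^q\min\{d,\ s^2\log p\}=O(1).$$

*For fixed $\tau>0$, this holds if and only if $d=O(1)$.*

### 2.4. Some examples

*Example 1: a second-moment bound.* Take $q=2$, $\tau=1$ and $d=p$. Then $\rho_n\asymp\sqrt{s/n}\,(\log p)^{1/4}$. This is within a factor $(\log p)^{1/4}$ of the Lasso's usual Euclidean rate for the entire vector $\beta_0$. By Theorem 2.4(b), a valid interval can be this long even when $\beta_0=0$. So intervals cannot adapt to $s$, whereas in the Gaussian model they can throughout the range (2) [7].

*Example 2: a linear working baseline.* Corollary 2.6 of [13] assumes that the best linear approximation to the baseline is sparse. This does not avoid the lower bound. Replace $f_\gamma$ by $X^1f_\gamma$, which has the same $L_q$ norm and is orthogonal to every coordinate of $\tilde X$. Its best linear approximation is zero. In Section A.3, only the signs of the rows of $\boldsymbol\zeta$ change, so the proof of Theorem 2.4 applies to this quadratic baseline too.

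*Example 3: well-conditioned covariates.* As in [13], we place no upper bound on the eigenvalues of $\Sigma$, and the design in Lemma 2.3 has a large one. Imposing such a bound changes the rate by at most logarithmic factors.

**Proposition 2.7.** *Assume (2), and restrict $\mathcal P(q,\tau,d)$ to laws for which all eigenvalues of $\Sigma$ lie in $[1/3,3]$. For some $c'=c'(q)>0$ and all large $n$, the minimax error over this subclass is at least*

$$c'n^{-1/2}\Big[1+\min\big\{\tau d^{1/q},\ (\tau^qs^2/\log^2s)^{1/(q+2)}\big\}\Big].$$

## 3. Discussion

Randomization removes the bias caused by a misspecified baseline, but the resulting variance can change the rate of convergence. Corollary 2.6 says exactly when it does. In particular, the bounded row sparsity in [13] cannot be allowed to grow unless some other assumption is strengthened.

The difficult covariate distributions contain a rare subgroup. They are bounded coordinatewise but are not uniformly sub-Gaussian as vectors, and we claim no such lower bound for sub-Gaussian designs. The interval (9) requires $s$ and the constants in Conditions 1, 3 and 4. It is optimal in order only, and we have not studied it numerically. We have not determined the exact logarithmic factor for well-conditioned designs, or the rate when $s\gg\sqrt n/\log p$.

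## Appendix A: Appendix

### A.1. Construction of $\phi$

Let $z$ be the $N$th root of unity with smallest positive argument. For $\omega,g\in\mathbb T$, put

$$h_\omega(g)=\operatorname{Re}z^{\omega\cdot g}+\operatorname{Im}z^{\omega\cdot g}.$$

These functions are bounded by $\sqrt2$ and are orthogonal, with squared norm $N^3$. They are eigenvectors of $\mathcal L$, with eigenvalues $\Lambda_\omega=\sum_{l=1}^3|1-z^{\omega_l}|^2\le12$.

Represent $\omega$ in $(-N/2,N/2]^3$. Then $\Lambda_\omega\ge16\|\omega\|_\infty^2/N^2$. At most $26t^2$ frequencies have $\|\omega\|_\infty=t\geq1$, so

$$\sum_{\omega\ne0}\frac1{N^3\Lambda_\omega}\le\frac N2\cdot\frac{26}{16N}<1 .$$

For each $\omega\neq0$, let a random vector $F$ equal each of $\pm h_\omega$ with probability $1/(2N^3\Lambda_\omega)$. Let $F=0$ otherwise. Then $EF=0$, and $EFF^T$ is the pseudoinverse $\mathcal L^+$.

With an independent sign $\zeta_0$, put $\phi=F+(\zeta_0-F_o)\mathbf 1$. Its entries are bounded by $1+2\sqrt2<4$, and

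$$E\phi\phi^T=(I-\mathbf 1e_o^T)\mathcal L^+(I-e_o\mathbf 1^T)+\mathbf 1\mathbf 1^T .$$

We have $Q\mathbf 1=e_o$, $Q(I-\mathbf 1e_o^T)=\mathcal L$ and $\mathcal L\mathcal L^+=I-\mathbf 1\mathbf 1^T/N^3$. Hence $Q\,E\phi\phi^T=(I-e_o\mathbf 1^T)+e_o\mathbf 1^T=I$, which proves (4).

### A.2. Proof of Lemma 2.1

All covariates have mean zero and are bounded by $7$. Each group $(U^{h,k})_k$ has covariance $J+(I-J)=I$ and is uncorrelated with all other covariates. So only the block formed by $X^1$ and the $X^{g,k}$ needs attention.

The vector $(X^{g,k}-r^{-1/2}X^1)_{g,k}$ is independent of $X^1$. Its covariance is $Q^{-1}\otimes J+P$, with inverse $\Omega=Q\otimes J+P$. Put $y=\Omega(r^{-1/2}\mathbf 1)$. Since $Q\mathbf 1=e_o$, we have $y=r^{-1/2}e_o\otimes\mathbf 1$, and so $\|y\|_2=1$ and $r^{-1/2}\mathbf 1^Ty=1$. The precision matrix of the block is therefore

$$\begin{pmatrix}2&-y^T\\-y&\Omega\end{pmatrix}.$$

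Since $\|Q\|_{\rm op}\le13$, its operator norm is at most $14$. Each row of $Q$ has at most seven nonzero entries, so each row of this matrix has at most $7r\le d$ nonzero off-diagonal entries.

If $N=1$, then $\Omega=I$. The eigenvalues of the block then belong to $\{1,(3\pm\sqrt5)/2\}$. ∎

### A.3. Proof of Lemma 2.2

We use the following fact [20, Theorem 4.6.1]. For an absolute constant $C$, all singular values of an $m\times n'$ matrix of independent signs, $n'\le m$, lie in

$$\sqrt m\pm C(\sqrt{n'}+t) \tag{10}$$

with probability at least $1-2e^{-t^2}$.

Let $\boldsymbol\zeta$ be the matrix whose rows are the vectors $\zeta$ of the rare patients. By (3), $n/r\to\infty$, so there are at most $2n/r$ such patients with probability $1-o(1)$. Apply (10) with $t=\sqrt{n/r}$. If $C_1$ is large enough, then $\boldsymbol\zeta\boldsymbol\zeta^T\succeq(m/4)I$ with probability $1-o(1)$.

Condition on $\beta_0$, the treatments and the latent variables, and integrate out $\gamma$. The ordinary outcomes have the same law under both measures and are independent of the rare outcomes. Under both measures, the rare outcomes are Gaussian with covariance $I+\nu^2\boldsymbol\zeta\boldsymbol\zeta^T/m$. On the event above, this is at least $(\nu^2/4)I$. Their means differ by

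$$\Delta=\big((A_i-\pi)\beta_0^T\tilde X_i\big)_{i:R_i=1}.$$

By Pinsker's inequality, the conditional total variation distance on that event is at most $\|\Delta\|_2/\nu$. By assumption, $E\|\Delta\|_2^2\le(n/r)\,36r\delta^2$. Averaging gives the bound $6\sqrt n\,\delta/\nu+o(1)$. By (3) and (7), this is at most $48c\sqrt q+o(1)$. ∎

### A.4. Proof of Lemma 2.3

By (3), $na^2=c^2\psi^2r/(s-1)^2\le4c^2\log p$. In particular, $a^2s\le1/8$ for large $n$.

Under both measures, the rare outcomes have the same conditional law and are conditionally independent of the ordinary outcomes. They cancel from the likelihood ratio. Let $S'$ be an independent copy of $S$, and put

$$V=\xi^TP\mathbf 1_S,\qquad V'=\xi^TP\mathbf 1_{S'},\qquad D=a^2(1-R)(A-\pi)^2 .$$

By (6) and the formula for Gaussian likelihood ratios,

$$1+\chi^2=E_{S,S'}\big\{E\exp(DVV')\big\}^n .$$

Fix $S$ and $S'$. The variable $D\in[0,a^2]$ is independent of $(V,V')$. Since $J$ has nonnegative entries,

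$$EVV'=\mathbf 1_S^TP\mathbf 1_{S'}\le|S\cap S'| .$$

Each of $V,V'$ is a weighted sum of independent signs with variance at most $s$. Its even moments are thus at most those of $G\sim N(0,s)$. Using $|VV'|\le(V^2+V'^2)/2$ and the convexity of $x^2e^{a^2x}$ on $[0,\infty)$, we get

$$E(VV')^2e^{a^2|VV'|}\le EG^4e^{a^2G^2}=3s^2(1-2a^2s)^{-5/2}\le8s^2 .$$

The inequality $e^x\le1+x+x^2e^{|x|}/2$ now gives

$$E\exp(DVV')\le1+a^2|S\cap S'|+4a^4s^2 .$$

The moment generating function of the hypergeometric variable $|S\cap S'|$ is at most that of the corresponding binomial variable [11, Theorem 4]. Therefore

$$1+\chi^2\le\exp\Big\{4na^4s^2+\frac{s^2}{M}e^{na^2}\Big\}\le\exp\{64c^4+16p^{4c^2-2\vartheta}\},$$

where the last step uses (2). The second term in the exponent tends to zero. ∎

### A.5. Proof of Theorem 2.4

We construct two mixtures of laws in the stated subclass whose total variation distance is at most $\alpha$. The first has $\beta_0=0$. The second has $\beta_{0,1}=-\delta$, with $\delta\ge c(1+\psi)/(4\sqrt n)$.

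Suppose first that $\psi<3$. Take independent signs as covariates and $f=0$. Compare $\beta_0=0$ with $\beta_0=-\delta e_1$, where $\delta=c/\sqrt n$. The Kullback–Leibler divergence is at most $c^2/8$, so a small $c$ suffices.

Suppose now that $\psi\ge3$, and use the priors $\Pi_0$ and $\Pi_1$. By (6), under $\Pi_1$,

$$|\beta_0^T\tilde X|\le6a(s-1)=6\delta\sqrt r,$$

so Lemma 2.2 applies. Also $\mathbb P_{\Pi_0}=\mathbb P^\circ_{\Pi_0}$. For small $c$ and large $n$, Lemmas 2.2 and 2.3 give $\mathrm{TV}(\mathbb P_{\Pi_0},\mathbb P_{\Pi_1})\le\alpha/2$.

Since $m\to\infty$, conditioning on $\|\gamma\|_2\le2$ changes each mixture by $o(1)$. After this conditioning, Lemma 2.1 and (7) show that both mixtures are supported on the subclass. Discarding the latent variables cannot increase their distance.

Statements (a) and (c) are now the usual two-hypothesis bounds. For (b), the interval contains $0$ with probability at least $1-\alpha$ under the first mixture. It contains $-\delta$ with probability at least $1-\alpha$ under the second, and hence at least $1-2\alpha$ under the first. So it contains both points with probability at least $1-3\alpha$ under the first mixture, and hence under one of its components. ∎

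### A.6. Proof of Theorem 2.5

We exclude nine events, each of probability at most $\alpha/9$. The constant $B$ is chosen first. Generic constants $C$ depend only on $\alpha,\pi,K,\kappa$. Write $f_i=f(X_i)$.

We use Nemirovski's inequality [5, Lemma 14.24]. For independent, identically distributed vectors $H_i\in\mathbb R^{p'}$,

$$E\Big\|n^{-1}\sum_i(H_i-EH_i)\Big\|_\infty\le\big\{8\log(2p')\,E\|H_1\|_\infty^2/n\big\}^{1/2}. \tag{11}$$

*The Lasso.* We have $EW_i(f_i+\epsilon_i)=0$ and $E(f_i+\epsilon_i)^2\le2$. By (11) and Markov's inequality, for large $B$ we may assume

$$\Big\|n^{-1}\sum_iW_i(f_i+\epsilon_i)\Big\|_\infty\le\frac\lambda2,\qquad \max_{j,l}|\hat\Sigma_{jl}-v\Sigma_{jl}|\le C\sqrt{\frac{\log p}n},$$

where $\hat\Sigma=n^{-1}\sum_iW_iW_i^T$. Put $h=\hat\beta-\beta_0$, and let $S_0$ be the support of $\beta_0$. Comparing the Lasso objective at $\hat\beta$ and $\beta_0$ gives

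$$h^T\hat\Sigma h+\lambda\|h_{S_0^c}\|_1\le3\lambda\|h_{S_0}\|_1 .$$

Thus $\|h\|_1\le4\sqrt s\,\|h\|_2$. Since $s\sqrt{\log p/n}\le(\log p)^{-1/2}\to0$, for large $n$ we have

$$h^T\hat\Sigma h\ge\Big(\frac{v\kappa}{16s}-C\sqrt{\frac{\log p}{n}}\Big)\|h\|_1^2\ge\frac{v\kappa}{32s}\|h\|_1^2 .$$

Combining the last two displays yields

$$\|h\|_1\le Cs\sqrt{\log p/n}. \tag{12}$$

*The weights.* Let $Z_i=e_1^T\Theta\tilde X_i$. Then $EZ_i\tilde X_i=e_1$ and $EZ_i^2\le1/\kappa$. The row $e_1^T\Theta$ has Euclidean norm at most $1/\kappa$ and at most $d+1$ nonzero entries, so $|Z_i|\le2K\sqrt d/\kappa$. By (11) and Markov's inequality, for large $B$ the vector $(Z_i)$ satisfies (8) outside two further events. Hence $\hat w$ satisfies (8), and

$$\|\hat w\|_\infty\le2K\sqrt d/\kappa. \tag{13}$$

*The error at a fixed cutoff.* Let $\hat b^{(k)}$ be the estimator (9) with $k$ in place of $\hat k$. Then

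$$\sqrt n(\hat b^{(k)}-\beta_{0,1})=\eta_k^\epsilon+\eta_k^f-\sqrt n\,(\Delta_{1,k}+\Delta_{2,k})^Th,$$

where

$$\eta_k^\epsilon=\frac1{v\sqrt n}\sum_{i\le k}\hat w_i(A_i-\pi)\epsilon_i,\qquad \eta_k^f=\frac1{v\sqrt n}\sum_{i\le k}\hat w_i(A_i-\pi)f_i,$$

$$\Delta_{1,k}=\frac1n\sum_{i\le k}\hat w_i\tilde X_i-e_1,\qquad \Delta_{2,k}=\frac1n\sum_{i\le k}\hat w_i\Big\{\frac{(A_i-\pi)^2}v-1\Big\}\tilde X_i .$$

Given the covariates, the weights and their ordering are fixed. The quantities $\eta^\epsilon_k$, $\eta^f_k$ and $\Delta_{2,k}$ are then partial sums of independent centered terms. Apply Kolmogorov's inequality to $\eta^\epsilon_k$. Apply the maximal Hoeffding inequality to each coordinate of $\Delta_{2,k}$, followed by a union bound. Together with Markov's inequality, this lets us assume

$$\max_k|\eta_k^\epsilon|\le C,\qquad \max_k\|\Delta_{2,k}\|_\infty\le C\sqrt{\frac{\log p}n},\qquad n^{-1}\sum_i\hat w_i^2\epsilon_i^2\le C. \tag{14}$$

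By (8), $\|\Delta_{1,k}\|_\infty\le\lambda+Kn^{-1}\sum_{i>k}|\hat w_i|$. Using (12) and $s\log p\le\sqrt n$, we obtain, simultaneously for all $k$,

$$\sqrt n\,|\hat b^{(k)}-\beta_{0,1}|\le|\eta_k^f|+C(1+T_k). \tag{15}$$

*The selected cutoff.* Define

$$V_k=n^{-1}\sum_{i\le k}\hat w_i^2f_i^2,\qquad L_k=V_k^{1/2}+T_k,\qquad L=\min_kL_k .$$

These are functions of the covariates alone. We have $\hat\epsilon_i-f_i=\epsilon_i-W_i^Th$ and $|W_i^Th|\le K\|h\|_1\le C$. By (14) and the triangle inequality, $\max_k|\hat L_k-L_k|\le C_*$ for a constant $C_*$. It follows that

$$|\hat L_{\hat k}-L|\le C_*,\qquad L_{\hat k}\le L+2C_* . \tag{16}$$

Let $k^*$ be the largest $k$ with $V_k^{1/2}\le L+2C_*$. It is a function of the covariates, and (16) gives $\hat k\le k^*$. The conditional variance of $\eta^f_{k^*}$ is $V_{k^*}/v$. By Kolmogorov's inequality we may therefore assume

$$\max_{k\le k^*}|\eta_k^f|\le C(1+L).$$

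Now (15) and (16) give $\sqrt n\,|\hat b-\beta_{0,1}|\le B'(1+\hat L_{\hat k})$ for a suitable $B'$. This proves coverage.

*The length.* By Markov's inequality we may assume $n^{-1}\sum_i|f_i|^q\le9\tau^q/\alpha$. For $t>0$, let $k$ be the number of patients with $|\hat w_i|\le t$. Hölder's inequality and (8) give

$$V_k\le\Big(n^{-1}\sum_{i\le k}\hat w_i^2|f_i|^q\Big)^{2/q}B^{1-2/q}\le C\tau^2t^{4/q},\qquad T_k\le\frac{Bs\sqrt{\log p}}t .$$

Taking $t=2K\sqrt d/\kappa$ makes $T_k=0$ by (13), so $L\le C\tau d^{1/q}$. If $\tau>0$, taking $t=(s\sqrt{\log p}/\tau)^{q/(q+2)}$ gives $L\le C(\tau^qs^2\log p)^{1/(q+2)}$. Thus $L\le C\psi$, and (16) bounds the length. ∎

### A.7. Proof of Proposition 2.7

Take $\ell=s/\log s$ and $N=1$. If $\psi_\ell$ is below a large constant, the first case of Section A.5 gives the result. Otherwise $s$ and $r$ are as large as we wish, and $r\le s^2$. Put

$$k=\lceil4\log r\rceil\le9\log s,\qquad u=\min\Big\{\frac12,\frac s{100kr}\Big\},\qquad a=\frac{\delta}{u\sqrt r}.$$

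By (3), $u\sqrt r\ge\psi_\ell/900$, so $a\le900c/\sqrt n$.

By (6), ordinary patients see $\theta$ only up to a common shift of its coordinates. This is the situation in estimating the center of a null distribution [9], and we use moment matching as in [8].

For a polynomial $H$ of degree at most $k$, Bernstein's inequality states that $|H'(x)|\le k(1-x^2)^{-1/2}\max_{[-1,1]}|H|$. Hence

$$|H(u)-H(-u)|\le4ku\max_{[-1,1]}|H| .$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[-1,1]$, of total variation at most $4ku$, with $\int H\,d\sigma=H(u)-H(-u)$ for all such $H$. We may replace $\sigma$ by its odd part. Its negative part $\sigma_-$ then has mass at most $2ku$ and is the reflection of its positive part.

Let $F$ be the probability measure obtained by adding a unit mass at $u$ to $\sigma_-$ and normalizing. Then $F$ and its reflection $\check F$ have the same first $k$ moments. In particular, $F$ has mean zero.

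Draw $x_1,\dots,x_r$ independently from $F$. Let $\Pi_\pm$ be the law of $\beta(\theta)$ with $\theta=\pm a(x-u\mathbf 1)$. We have $P(x_1\ne u)\le2ku$ and $E(x_1-u)^2\le5ku$. Therefore:

- $E\|\theta\|_0\le s/50$, so $\|\beta_0\|_0\le s$ with probability at least $49/50$.
- $\beta_{0,1}$ has mean $\pm\delta$ and variance at most $5k\delta^2/(ur)$. Since $k/(ur)=\max\{2k/r,\,100k^2/s\}$ is small, this variance is at most $\delta^2/200$. So $|\beta_{0,1}\mp\delta|<\delta/2$ with probability at least $49/50$.
- $E\{(\beta_0^T\tilde X)^2\mid R=1\}=E(\mathbf 1^T\theta)^2+E\|P\theta\|_2^2\le2r\delta^2$, so Lemma 2.2 applies to both priors.

It remains to compare $\mathbb P^\circ_{\Pi_+}$ and $\mathbb P^\circ_{\Pi_-}$. Given the treatments, the latent variables and $x$, the ordinary outcomes have law $N(\pm\Gamma x,I)$, where $\Gamma$ has rows $a(A_i-\pi)\xi_i^TP$. By (10) and $r\le n$, we have $\|\Gamma\|_{\rm op}\le1$ with probability $1-o(1)$ if $c$ is small.

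On that event, the ordinary outcomes can be simulated from $\pm x+N(0,I_r)$. One multiplies by $\Gamma$ and adds independent $N(0,I-\Gamma\Gamma^T)$ noise. The conditional total variation distance is thus at most

$$r\,\mathrm{TV}\{F*N(0,1),\ \check F*N(0,1)\}\le\frac r2\Big(\sum_{l>k}\frac4{l!}\Big)^{1/2}\le re^{-k/2}\le\frac1r .$$

The first inequality follows from the Hermite expansion of the two densities and the Cauchy–Schwarz inequality. It uses that their mixing moments agree up to order $k$ and differ by at most $2$ thereafter.

Hence $\mathrm{TV}(\mathbb P_{\Pi_+},\mathbb P_{\Pi_-})\le1/10$ for small $c$ and large $n$. Condition each prior on the first two events listed above and on $\|\gamma\|_2\le2$. By Lemma 2.1, the resulting mixtures are supported on the subclass. Their distance is at most $1/5$, and their values of $\beta_{0,1}$ are more than $\delta$ apart. Every estimator therefore errs by at least $\delta/2$ with probability at least $2/5>\alpha$ under some law in the subclass. ∎
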